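# The Exact Worst-Case Trade-off Between Efficiency and Reliability in Voltage Collapse Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage collapse stabilization uses flexible loads to run a network close to its transfer limit, in the hope that feedback can replace the static safety margin. This paper determines how far that is possible when lines fail without warning. We consider resistive direct current (DC) networks of arbitrary size and topology, with one source voltage and with loads that recover constant power by adjusting their conductance. A controller must serve a demand that uses at most a fraction $\eta$ of the initial capacity. It must also prevent collapse under every sequence of network changes that keeps the inflexible demand within a fraction $\rho$ of the remaining capacity. We prove that this can be done on every network if and only if $\rho\le \xi\ln(1/\xi)$, where $\xi=\min\{1-\eta,1/e\}$. An instantaneous undervoltage relay attains the bound without a network model, and no causal controller exceeds it. In particular, full utilization, which is harmless on a star, is incompatible with every $\rho>0$. We also find the exact trade-off for each finite number of events, when time constants are arbitrary and an event may change several lines. Without flexible loads, $1/e$ is the largest static loading that rules out collapse under arbitrary switching, both in DC networks and in radial alternating current (AC) feeders with resistive-inductive lines and loads.

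## 1 Introduction

A load that restores its power after a voltage drop does so by raising its conductance, and it gives that conductance back only gradually. When a line fails, the new network therefore inherits conductances that were tuned to the old one. The voltage may then collapse even though the new network has a stable operating point. This mechanism is classical and is known as lack of attraction [3, Sect. 8.2.2].

Security assessment nevertheless rests largely on static calculations, which ask whether the power flow equations remain solvable, with some margin, after each contingency. For DC networks and decoupled reactive power flow, solvability is well understood [4–6]. The dynamic question has mostly been studied for a given network. Liu and Vu [7] and Cui et al. [8] construct regions of attraction for tap changers, and Nguyen and Turitsyn [9] certify local stability under unknown time constants. Topology-independent guarantees against load switching are obtained in [10] by sizing capacitors.

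Avraam and Mallada [1], following [2], proposed to replace the margin by feedback. Their *voltage collapse stabilization* (VCS) controller uses flexible loads to stabilize, locally, the maximum-power point of a star DC network. Their motivation was to escape the conflict between reliability and efficient use of the network, and they left general DC and AC networks open. Once the network is general and its lines can fail, two questions arise:

- Can any control of flexible loads remove the trade-off between efficiency and reliability?
- If not, what is the best trade-off, and which controller attains it?

We answer both questions for DC networks in the load model of [1], in the worst case over all networks. Let $\eta$ be the fraction of capacity used before the first event. Let $\rho$ bound the fraction needed by the inflexible loads after each event. With no limit on the number of events, a controller that serves the initial demand and always avoids collapse exists if and only if

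$$
\rho\le R(\eta):=\begin{cases}1/e, & \eta\le 1-1/e,\\[2pt] (1-\eta)\ln\dfrac1{1-\eta}, & \eta>1-1/e,\end{cases}\tag{1}
$$

where $R(1)=0$ (Theorem 3). The impossibility holds with equal time constants and single-line outages, even for controllers that know the whole network and act instantly. The bound is attained by a relay that broadcasts one bit, which we assume acts without delay. For at most $K$ events, with arbitrary time constants and possibly several lines per event, a scalar recursion gives the exact trade-off (Theorem 4). On a star there is no trade-off at all (Remark 3).

These results also show when static analysis certifies dynamic security in every network. If each configuration has a steady state with all voltages at least $\sqrt{1-1/e}\approx0.795$ per unit, then no switching sequence causes collapse, and no lower threshold has this property (Corollary 2). The corresponding loading limit $1/e$ is also exact for radial AC feeders with arbitrary $R/X$ ratios and lagging power factors (Theorem 5).

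Several ingredients are borrowed. Invariant boxes of a monotone system, and convergence inside them, are used as in [7, 8]. Composing a solution of a semilinear equation with a scalar function is a device of Brezis et al. [11] and of Grigor'yan and Verbitsky [12], and our comparison function joins two profiles that appear in [12]. Wide-area undervoltage load shedding is established practice [13], and increasing waiting times are familiar from random-access protocols. To our knowledge, the exact trade-offs and the networks that establish their optimality are new.

Section 2 states the problem. Section 3 converts a static margin into a region of attraction. Section 4 analyzes the relay, and Section 5 proves that it is optimal. Section 6 treats static criteria and AC feeders, Section 7 gives numerical illustrations, and Section 8 concludes.

## 2 Problem Setup

Bus $0$ is a source with voltage $1$ per unit. Several sources at the same voltage can be merged into it. The load buses are $N=\{1,\dots,n\}=F\cup I$, where $F$ contains the *flexible* loads and $I$ the *inflexible* ones. Products, quotients and inequalities of vectors are entrywise.

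A *configuration* is a choice of line conductances $y_{ij}=y_{ji}\ge0$ whose graph is connected. For $v\in\mathbb R^n$, extended by $v_0=1$, let

$$
(\Delta v)_i=\sum_{j=0}^n y_{ij}(v_j-v_i),\qquad i\in N .
$$

Then $\Delta v=L(\mathbf 1-v)$, where $L$ is the Laplacian with the row and column of the source removed. Given load conductances $g\ge0$, Kirchhoff's laws determine the voltages $v(g)$ through

$$
\Delta v=gv. \tag{2}
$$

We write $u=v^2$. The same equations describe a purely reactive AC network.

**Dynamic Load Model:** Load $i$ has demand $p_i>0$ and consumes $P_i=g_iu_i$. An inflexible load obeys $\tau_i\dot g_i=p_i-P_i$ with $\tau_i>0$. The model of [1] has $\tau_i=1$. In terms of $a_i=g_i/p_i$,

$$
\tau_i\dot a_i=1-a_iu_i . \tag{3}
$$

The loads start from $a(0)=0$.

**Network Capacity:** A demand $q\ge0$ is *feasible* in a configuration if the power flow equations $w\,\Delta w=q$ have a solution $w>0$. Such a solution satisfies $w\le\mathbf 1$, because $L^{-1}\ge0$. We say that $q$ has *loading at most* $\theta$ if $q/\theta$ is feasible. On a star, this means that the total demand is at most $\theta P_{\max}$. We denote by $p^I$ the vector $p$ with its flexible entries set to zero.

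**Events:** A *scenario* is a right-continuous, piecewise constant choice of configuration. Its jumps, called *events*, are finite in number on bounded time intervals. Let $\eta,\rho\in(0,1]$ and $K\in\{1,2,\dots,\infty\}$. A scenario is *$(\eta,\rho,K)$-admissible* if

- it has at most $K$ events,
- $p$ has loading at most $\eta$ in the initial configuration, and
- $p^I$ has loading at most $\rho$ in every later configuration.

**Controllers:** A *controller* is any deterministic rule that produces measurable, locally bounded signals $a_i(t)\ge0$, $i\in F$, whose values up to time $t$ depend on the scenario only up to time $t$. It may know all demands, time constants and states, as well as the present configuration.

**Definition 1 (Voltage Collapse).** The system undergoes voltage collapse if $v_i(t)\to0$ for some $i\in I$.

**Definition 2 (Achievability).** The triple $(\eta,\rho,K)$ is *achievable* if there is a controller with the following properties, for all choices of $F$, $I$, $p$ and $\tau$.

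- *Efficiency:* in every admissible scenario without events, $P_i(t)\to p_i$ for all $i\in N$.
- *Reliability:* no admissible scenario leads to voltage collapse.

Our results involve the function

$$
H(x)=x(1-\ln x),\qquad H(0)=0,
$$

which is an increasing bijection of $[0,1]$, and the sequence

$$
x_0=1-\eta,\qquad x_k=H(x_{k-1})-\rho . \tag{4}
$$

The sequence is stopped at its first negative term. It is monotone because $H$ is increasing.

## 3 System Analysis with Inflexible Loads

In this section the configuration is fixed. For a demand $q\ge0$, let $\Sigma(q)$ denote the system (3), for all $i\in N$, with $g=qa$. States with $q_i=0$ affect no other state. Thus $\Sigma(p^I)$ describes the inflexible loads while the flexible loads are off.

### 3.1 Monotonicity

We call $\bar a>0$ a *ceiling* for $q$ if $\bar a_iu_i(q\bar a)\ge1$ for all $i$. The following facts are standard and are proved in Appendix A.

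**Lemma 1 (Monotonicity).**

a) The voltage $v(g)\in(0,1]^n$ is smooth and nonincreasing in $g$. If $\Delta z\ge gz$, then $v(g)\ge z$.

b) The flow of $\Sigma(q)$ preserves order. If $\bar a$ is a ceiling, then the box $[0,\bar a]$ is forward invariant, and the solution from $\bar a$ decreases to an equilibrium.

c) If $q$ is feasible, the solution from $0$ increases to the least equilibrium $a^*(q)$, whose voltage $v^*$ dominates every power flow solution. Every $q'\in[0,q]$ is then feasible, and $a^*(q')\le a^*(q)$.

### 3.2 Region of Attraction

The next theorem builds a ceiling from the loading alone.

**Theorem 1 (Attraction from a Static Margin).** Let $q$ have loading at most $\theta<1$, and let $\alpha\in(0,1]$ satisfy $\theta\le H(\alpha)$. Then there is $z>0$ with

$$
z_i^2>\min\{\alpha,\,H(\alpha)-\theta\},\qquad i\in N,
$$

such that $\bar a_i=1/\min\{\alpha,z_i^2\}$ is a ceiling for $q$. Every solution of $\Sigma(q)$ that starts in $[0,\bar a]$ satisfies $v(t)\ge z$ and converges to $a^*(q)$.

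*Proof:* Let $w\,\Delta w=q/\theta$. For $s\in(0,1]$ put $\ell=\theta(1-s^2)$, and define $\varphi(s)>0$ by

$$
\varphi(s)^2=\begin{cases}e^{-\ell/\alpha}, & \ell\le\alpha\ln(1/\alpha),\\ H(\alpha)-\ell, & \ell\ge\alpha\ln(1/\alpha).\end{cases}\tag{5}
$$

Both expressions equal $\alpha$ at the junction. Since $\ell<\theta$, we have $\varphi^2>\min\{\alpha,H(\alpha)-\theta\}\ge0$. The function $\varphi$ is $C^1$, with $\varphi(1)=1$ and

$$
\varphi'(s)=\frac{\theta s\,\varphi(s)}{\min\{\alpha,\varphi(s)^2\}} .
$$

Where $\varphi^2\ge\alpha$, this derivative is strictly increasing. Where $\varphi^2\le\alpha$, it equals $\theta s/\sqrt{H(\alpha)-\theta+\theta s^2}$, which is nondecreasing, and strictly increasing if $\theta<H(\alpha)$. Hence $\varphi$ is convex. It is strictly convex near $s=1$, because either $\alpha<1$ or $\theta<1=H(\alpha)$.

Set $z_i=\varphi(w_i)$. Convexity gives

$$
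(\Delta z)_i\ge\varphi'(w_i)(\Delta w)_i=q_i\bar a_iz_i . \tag{6}
$$

The inequality is strict if bus $i$ is adjacent to the source and $w_i<1$. By Lemma 1a, $v\ge z$ on $[0,\bar a]$. In particular $\bar a_iu_i(q\bar a)\ge\bar a_iz_i^2\ge1$, so $\bar a$ is a ceiling.

The solution from $\bar a$ decreases to an equilibrium with voltage $v'$, where $z\le v'\le v^*$. By order preservation, it remains to show that $v'=v^*$. Let $d=v^*-v'$, $f=v'-z$ and $\sigma=\Delta z-q/z$. All three are nonnegative, the last by (6). The power flow equations give

$$
Ld=\frac{qd}{v'v^*},\qquad Lf=\sigma+\frac{qf}{zv'} .
$$

Since $f^TLd=d^TLf$ and $z\le v^*$, it follows that $d^T\sigma\le0$.

Suppose that $d\ne0$ on some connected component $C$ of the graph with the source removed. Then $Ld\ge0$ is nonzero on $C$, and so is $q$. The block of $L^{-1}$ on $C$ is positive, so $d>0$ and $w<\mathbf 1$ on $C$. At a bus of $C$ adjacent to the source, (6) is then strict and $\sigma_i>0$. This contradicts $d^T\sigma\le0$. $\square$

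Taking $\alpha=1$ in the proof gives

$$
(v_i^*)^2\ge1-\theta+\theta w_i^2>1-\theta . \tag{7}
$$

**Remark 1.** At an equilibrium, $a_i=1/u_i$. Hence a network that is in steady state with all voltages at least $\nu<1$ recovers from any single event that leaves its loading at most $H(\nu^2)$. For $\nu=0.9$ this allows a loading of $0.98$, for every topology and all time constants.

## 4 Voltage Collapse Stabilization

### 4.1 Relay Controller

The controller has one parameter, $\eta$, and two modes.

- *Connected.* The flexible loads follow (3). The relay trips at the first instant at which $\min_iu_i\le1-\eta$.
- *Tripped.* The flexible loads are off, so $a_F=0$. After its $r$th trip the relay waits $r$ time units and then reconnects, starting from $a_F=0$.

The relay starts connected. It needs no network data and does not have to detect events. At every time,

$$
a_F=0\quad\text{or}\quad\min_iu_i>1-\eta . \tag{8}
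$$

### 4.2 Guarantees of the Relay

**Theorem 2 (Efficiency and Reliability of the Relay).** Suppose that $K<\infty$ and $x_1,\dots,x_K\ge0$, or that $K=\infty$ and $\rho\le R(\eta)$. In every $(\eta,\rho,K)$-admissible scenario, the relay has the following properties.

a) All voltages are bounded away from zero. Between the $k$th event and the next, $u_i>\min\{x_0,x_k\}$. If $K=\infty$, then $u_i>\min\{1-\eta,1/e\}$ at all times.

b) If there are finitely many events, possibly none, and $p$ has loading at most $\eta$ in the last configuration, then $P_i(t)\to p_i$ for all $i\in N$.

*Proof:* If $K=\infty$, let $\xi=\min\{1-\eta,1/e\}$. The hypothesis reads $H(\xi)-\rho\ge\xi$. It implies $\xi>0$ and, by induction, $x_k\ge\xi$ for all $k$.

In both cases $H(x_{k-1})\ge\rho>0$ for every $k\le K$. Thus $x_{k-1}>0$, $\eta<1$ and $\rho\le H(x_0)<1$. Let $\alpha_k=\min\{x_0,x_k\}$. Since the sequence (4) is monotone,

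$$
\alpha_k=\min\{\alpha_{k-1},\,H(\alpha_{k-1})-\rho\}\ge0 .
$$

a) Before the first event, Lemma 1c and (7) give $a\le a^*(p)$ and $u_i>1-\eta$. So the relay does not trip, and $a_i\le1/\alpha_0$.

Assume that $a_i\le1/\alpha_{k-1}$ for all $i\in I$ at the $k$th event. Apply Theorem 1 in the new configuration with $q=p^I$, $\theta=\rho$ and $\alpha=\alpha_{k-1}$. The resulting ceiling satisfies

$$
\bar a_i\ge1/\alpha_{k-1}\ge1/(1-\eta).
$$

The inequality $a_I\le\bar a_I$ holds at the event, and it persists until the next one. While the relay is tripped, this follows from Lemma 1b. While it is connected, $u_i>1-\eta$, so $\dot a_i<0$ whenever $a_i\ge\bar a_i$.

By (8), throughout this period,

$$
u_i\ge\min\{1-\eta,z_i^2\}>0\qquad\text{and}\qquad u_i>\alpha_k .
$$

If another event follows, then $\alpha_k>0$ and $\bar a_i\le1/\alpha_k$. This completes the induction.

b) Without events, the claim follows from Lemma 1c. Otherwise, work in the last configuration and apply Theorem 1 with $q=p$, $\theta=\eta$ and $\alpha<1$ close to $1$. Here $w<\mathbf 1$, since $p>0$. By (5), $z_i^2$ is strictly smaller than $1-\eta+\eta w_i^2$ and tends to that value as $\alpha\to1$. Together with (7), this gives an invariant box $B$ of $\Sigma(p)$ on which $u_i>1-\eta$ and whose upper corner is strictly above $a^*(p)$.

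Suppose that the relay trips infinitely often. At each trip after the last event, $a_I$ lies below the ceiling of part a). The solution of $\Sigma(p^I)$ from that ceiling converges to $a^*(p^I)\le a^*(p)$. Since the waiting times tend to infinity, the relay eventually reconnects with $a\in B$. It then never trips again, a contradiction.

Hence the relay is eventually connected forever. Since $1-\eta<u_i\le1$, the state eventually stays in a compact subset of the open orthant. Let

$$
W(a)=\sum_ip_i\ln a_i+\mathbf 1^TL\,v(pa).
$$

Differentiating (2) gives $\partial(\mathbf 1^TLv)/\partial g_i=-u_i$, and therefore

$$
\dot W=\sum_i\frac{p_i(1-a_iu_i)^2}{\tau_ia_i}.
$$

LaSalle's invariance principle yields $a_iu_i\to1$ for all $i$. $\square$

**Remark 2.** The relay does not need to know $\rho$ or $K$. The next section shows that it is optimal for all of their values at once.

## 5 Limits of Voltage Collapse Stabilization

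The networks that defeat every controller work as follows. Serving the initial demand forces a low voltage at the end of one feeder. Smaller loads tied to that point acquire large conductances. When their ties fail, they fall back on their own feeder, where they overconsume and produce a still lower voltage for the next group of loads.

### 5.1 Extremal Networks

Fix $c_0\in(0,\eta)$, $c\in(0,\rho)$, integers $m,M\ge1$ and a small $\varepsilon>0$. There are $n=(M+1)m$ load buses. For $k=0,\dots,M$, *feeder $k$* consists of the buses $km+1,\dots,km+m$. Let $\pi(j)=0$ if $j$ is the first bus of its feeder, and $\pi(j)=j-1$ otherwise. Bus $j$ in feeder $k$ has

- a *feeder line* to $\pi(j)$, of conductance $\varepsilon^{2j}$;
- if $k\ge1$, a *tie* to bus $km$, the end of the previous feeder, of conductance $\varepsilon^{2j-1}$;
- demand $p_j=\gamma_k\varepsilon^{2j}$, where $\gamma_0=c_0/(2m)$ and $\gamma_k=\gamma:=c/(2m)$ for $k\ge1$.

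Feeder $0$ is flexible and the others are inflexible. If $\eta\le\rho$, we may instead take $F=\emptyset$.

In configuration $\mathcal C_r$, $m\le r\le n$, the buses $j\le r$ are *released*, meaning that their own tie is absent. The other buses are *tied*. The initial configuration is $\mathcal C_m$, and $\mathcal C_{r+1}$ arises from $\mathcal C_r$ by the outage of one line.

In the *radial variant*, the feeder line of every tied bus is open. Each $\mathcal C_r$ is then a tree, and consecutive configurations differ by one branch exchange. The arguments below apply to both variants.

Divide (2) at bus $j$ by the largest line conductance at that bus. Since all voltages lie in $[0,1]$,

$$
\begin{aligned}
(1+\gamma_ka_j)\,v_j&=v_{\pi(j)}+O(\varepsilon), && j\text{ released},\\
(1+\varepsilon\gamma a_j)\,v_j&=v_{km}+O(\varepsilon), && j\text{ tied},
\end{aligned}\tag{9}
$$

uniformly in $a\ge0$. By induction on $j$, as $\varepsilon\to0$ the voltages converge, uniformly for bounded $a$, to those of the *limit network*

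$$
v_j=\frac{v_{\pi(j)}}{1+\gamma_ka_j}\quad(j\text{ released}),\qquad v_j=v_{km}\quad(j\text{ tied}). \tag{10}
$$

Solutions of (3) satisfy $0\le a_j(t)\le a_j(0)+t/\tau_j$. By Gronwall's inequality, they converge on bounded time intervals to those of the limit network, whose flow also preserves order. At a released bus of the limit network,

$$
u_{\pi(j)}-u_j\ge2v_j(v_{\pi(j)}-v_j)=2\gamma_ka_ju_j . \tag{11}
$$

**Lemma 2 (Properties of the Extremal Networks).** Let $\alpha_0>1-c_0$. For all sufficiently large $m$, every $M$, and all sufficiently small $\varepsilon$, the following hold.

a) The demand $p$ has loading at most $\eta$ in $\mathcal C_m$, and $p^I$ has loading at most $\rho$ in every $\mathcal C_r$.

b) If the configuration remains $\mathcal C_m$ and $P(t)\to p$, then eventually $a_j>1/\alpha_0$ for all $j>m$.

c) If a bus $j>m$ is released for good and $a_j>4/\gamma^2$ at that time or later, then $v_j(t)\to0$.

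The proof is in Appendix A.

### 5.2 Arbitrarily Many Events

**Theorem 3 (Exact Trade-off).** The triple $(\eta,\rho,\infty)$ is achievable if and only if $\rho\le R(\eta)$. If $\rho>R(\eta)$, there are a network with all $\tau_i=1$ and a finite admissible sequence of single-line outages that, suitably timed, causes voltage collapse under every efficient controller.

*Proof:* Sufficiency is Theorem 2. Let $\rho>R(\eta)$. Since $R(\eta)=\max_{0\le x\le1-\eta}x\ln(1/x)$, we can choose $c<\rho$ and $\alpha_0\in(1-\eta,1)$ such that $x\ln(1/x)<c$ on $(0,\alpha_0]$. Equivalently,

$$
Ae^{-cA}<1\qquad\text{for all }A\ge1/\alpha_0 .
$$

Choose $c_0\in(1-\alpha_0,\eta)$.

*Step 1: choice of $m$.* The functions $\psi_m(A)=(1+cA/(2m))^{-2m}$ decrease to $e^{-cA}$, uniformly on compact sets. Moreover, $A\psi_m(A)\le A\psi_1(A)<1$ for $A\ge4/c^2$. For large $m$ we thus have $A\psi_m(A)<1$ for all $A\ge1/\alpha_0$. Fix such an $m$, large enough for Lemma 2 and for $4/\gamma^2>1/\alpha_0$. There is $\kappa>0$ such that

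$$
1-A\psi_m(A)\ge3\kappa\qquad\text{for }A\in J:=[1/\alpha_0,\,4/\gamma^2].
$$

*Step 2: one stage.* Consider $\mathcal C_{(k+1)m}$ with $k\ge1$. Feeders $k,\dots,M$ are inflexible and meet the earlier feeders only at the source, so they evolve on their own. Start all their states at a common value $A\in J$.

In the limit network, feeder $k$ is autonomous, and every later bus obeys

$$
\dot a_j=1-a_ju_{(k+1)m},\qquad \dot a_j(0)=1-A\psi_m(A)\ge3\kappa .
$$

The smooth system formed by feeder $k$ and one later bus does not depend on $k$ or $M$. By compactness of $J$, there is $T>0$ such that $a_j(T)\ge A+2\kappa T$ for all $A\in J$.

Let $A_k=1/\alpha_0+(k-1)\kappa T$, and let $M$ be the first index with $A_M>4/\gamma^2$. Choose $\varepsilon$ so small that Lemma 2 applies and that, for each $k<M$, the actual network started at $A=A_k$ has $a_j(T)>A_{k+1}$ on feeders $k+1,\dots,M$. By Lemma 1b, the same holds from any larger initial state.

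*Step 3: the outages.* Take any efficient controller. It cannot anticipate the first event. By Lemma 2b, we may therefore wait in $\mathcal C_m$ until $a_j>A_1$ on feeders $1,\dots,M$.

Suppose that the configuration is $\mathcal C_{km}$ and that $a_j>A_k$ on feeders $k,\dots,M$. Open the ties of feeder $k$ one at a time, so quickly that these strict inequalities persist. This is possible because $\dot a_j\ge-a_j$. If $k<M$, wait for time $T$. By Step 2, the same situation then holds with $k+1$ in place of $k$.

When feeder $M$ is released, Lemma 2c gives collapse. The scenario is admissible by Lemma 2a. $\square$

### 5.3 A Given Number of Events

**Theorem 4 (Exact Trade-off for $K$ Events).** For $K<\infty$, the triple $(\eta,\rho,K)$ is achievable if and only if the terms $x_1,\dots,x_K$ of (4) are nonnegative. In particular, $(\eta,\rho,1)$ is achievable if and only if

$$
\rho\le(1-\eta)\Big(1+\ln\frac1{1-\eta}\Big).
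$$

The necessity part uses unequal time constants, and each of its events removes several lines at one bus.

*Proof:* Sufficiency is Theorem 2. For necessity, we may assume that $x_K$ is the first negative term. The sequence is then strictly decreasing, so $x_k\ln(1/x_k)<\rho$ for $k<K$.

For small $\delta>0$, set

$$
c=\rho-\delta,\qquad \alpha_0=x_0+\delta,\qquad \alpha_k=H(\alpha_{k-1})-c+\delta .
$$

Then $\alpha_k>x_k$, and $\alpha_k\to x_k$ as $\delta\to0$. We can therefore fix $\delta$ such that $\alpha_K<0$, while $0<\alpha_k<1$ and $\alpha_k\ln(1/\alpha_k)<c$ for $k<K$. Choose $c_0\in(1-\alpha_0,\eta)$ and $M=K$. The $k$th event will open all ties of feeder $k$.

In feeder $k\ge1$, call the first

$$
\mu_k=\big\lfloor m\,\alpha_{k-1}\ln(1/\alpha_{k-1})/c\big\rfloor<m
$$

loads *slow*, and give them a common time constant $\tau^{(k)}$. All other loads have time constant $1$. As $m\to\infty$,

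$$
U_k:=\Big(1+\frac{\gamma}{\alpha_{k-1}}\Big)^{-2\mu_k}-c\Big(1-\frac{\mu_k}m\Big)\longrightarrow H(\alpha_{k-1})-c<\alpha_k .
$$

Fix $m$ large enough for Lemma 2 and such that $U_k<\alpha_k$ for $k=1,\dots,K$.

Consider feeders $k,\dots,K$ of the limit network in $\mathcal C_{(k+1)m}$. Freeze the slow loads of feeder $k$ at $1/\alpha_{k-1}$, and start all other loads at $0$. The initial velocity is nonnegative, so all states are nondecreasing. Hence $u_{(k+1)m}$ decreases to a limit $u_\infty$. There are two cases.

- If the states of feeder $k$ are bounded, then $a_ju_j\to1$ at its last $m-\mu_k$ buses. Summing (11) over these buses gives $u_\infty\le U_k$.
- If one of these states is unbounded, then $u_\infty=0$ by (10).

If $k<K$, then $u_\infty<\alpha_k$ in both cases. At some finite time $T_k$, all later feeders therefore have $a_j>1/\alpha_k$. If $k=K$, the first case is impossible because $U_K<0$. At some finite time $T_K$, a load of feeder $K$ therefore has $a_j>4/\gamma^2$.

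By continuous dependence on $1/\tau^{(k)}$, these strict inequalities remain true when $\tau^{(k)}$ is large but finite. Stage $k$ does not involve the time constants of earlier feeders. We can thus choose $\tau^{(K)},\dots,\tau^{(1)}$ in this order. Finally, choose $\varepsilon$ so small that Lemma 2 applies and the inequalities hold in the actual network. By Lemma 1b, they also hold from larger initial states.

Given an efficient controller, wait until $a_j>1/\alpha_0$ for all $j>m$, as Lemma 2b allows. Then trigger the events, waiting $T_k$ after the $k$th. The scenario is admissible by Lemma 2a, and it ends in collapse by Lemma 2c. $\square$

Close to full utilization, neither several outages nor unequal time constants are needed.

**Corollary 1 (Fragility of the Collapse Point).** Let $s=\sqrt{1-\eta}<1/2$ and $\rho>4s(1-s)$. There is a network with one inflexible load and all $\tau_i=1$ in which one admissible line outage causes collapse under every efficient controller. For $\eta=1$, this applies to every $\rho>0$.

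*Proof:* Choose $s'\in(s,1/2)$ with $4s'(1-s')<\rho$. Set $\alpha_0=s'^2$ and choose $c_0\in(1-\alpha_0,\eta)$. Take $M=1$, but let feeder $1$ consist of the single bus $j=m+1$, with demand $\rho\varepsilon^{2j}/4$. The statements of Lemma 2 about $\mathcal C_m$ hold with the same proof, so eventually $a_j>1/s'^2$.

Now open the tie. The inflexible demand has loading at most $\rho$, and

$$
\dot a_j=1-\frac{a_j}{(1+\rho a_j/4)^2}.
$$

At $a_j=1/\nu^2$, the right side is positive exactly when $\rho>4\nu(1-\nu)$. This holds for all $\nu\in(0,s']$. Hence $a_j\to\infty$ and $v_j\to0$. $\square$

**Remark 3.** On the star of [1], with events that change the line conductance $g_l$, one can have $\eta=\rho=1$. Admissibility gives $4\sum_{i\in I}p_i\le g_l$. As long as $g_i\le4p_i$ for all $i\in I$, curtailing the flexible loads keeps $v\ge1/2$. In turn, $v\ge1/2$ preserves $g_i\le4p_i$. In a general network there is no such lower bound on the voltage at maximum loading.

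## 6 Static Security Criteria

### 6.1 DC Networks

**Corollary 2 (Sharp Static Certificates).** Let $F=\emptyset$, and suppose that every configuration of a scenario satisfies one of the following conditions:

1. $p$ has loading at most $1/e$;
2. the power flow equations for $p$ have a solution with all voltages at least $\sqrt{1-1/e}$;
3. $4\|L^{-1}p\|_\infty\le2/e$.

Then $v_i(t)\ge e^{-1/2}$ for all $i$ and $t$, whatever the time constants. If any of the three constants is relaxed, finitely many single-line outages can cause collapse, even with all $\tau_i=1$.

*Proof:* By (7), loading at most $\theta<1$ gives a power flow solution with $u_i\ge1-\theta$. Any such solution satisfies

$$
L(\mathbf 1-u)=\Delta u\ge2v\,\Delta v=2p,
$$

so $4\|L^{-1}p\|_\infty\le2\theta$. With $\theta=1/e$, condition 1 implies condition 2, and condition 2 implies condition 3.

Under condition 3, let $h=eL^{-1}p\le\frac12\mathbf 1$ and $z_i=e^{-h_i}$. Convexity gives $\Delta z\ge z\,Lh=epz$. By Lemma 1a, $v_i(ep)\ge z_i\ge e^{-1/2}$. Thus $e\mathbf 1$ is a ceiling in every configuration, which proves the bound.

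For sharpness, use the network of Theorem 3 with $F=\emptyset$ and $\eta=\rho=\theta$ slightly above $1/e$. Efficiency holds automatically by Lemma 1c. The first paragraph shows that all its configurations satisfy the relaxed conditions. $\square$

The quantity in condition 3 is the stress index of [4], where a value below $1$ is shown to guarantee a high-voltage equilibrium. Under arbitrary switching, the exact threshold is $2/e$.

### 6.2 Radial AC Feeders

Now let every configuration be a tree rooted at the source, with no shunt elements. Bus $j$ has parent $\pi(j)$, line impedance $\zeta_j$ and complex demand $s_j$. All $\zeta_j$ and $s_j$ have nonnegative real and imaginary parts.

Load $j$ is the admittance $a_j\overline{s_j}$. It consumes $a_ju_js_j$, where $u_j=|V_j|^2$, and inflexible loads obey (3). Loading is defined through the AC power flow equations. These dynamics need not preserve order.

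**Theorem 5 (Radial AC Feeders).** Suppose that the inflexible demand $s^I$ has loading at most $1/e$ in every configuration. Let the flexible loads, if any, be controlled by the relay with $\eta\le1-1/e$. Then $|V_j(t)|>e^{-1/2}$ for all $j$ and $t$. For any loading bound above $1/e$, finitely many branch exchanges can cause collapse.

*Proof:* Let $S_j$ be the complex power that arrives at bus $j$ from its parent, and let $D_j$ be the power consumed there. The branch flow equations [14] are

$$
\begin{aligned}
S_j&=D_j+\sum_{k:\,\pi(k)=j}\Big(S_k+\zeta_k\frac{|S_k|^2}{u_k}\Big),\\
u_{\pi(j)}&=u_j+2\operatorname{Re}(\zeta_j\overline{S_j})+\frac{|\zeta_jS_j|^2}{u_j}.
\end{aligned}\tag{12}
$$

Order complex numbers by their real and imaginary parts. Let $(\hat S,\hat u)$ solve (12) with $D=es^I$ and $\hat u>0$. Induction from the leaves gives $\hat S_j\ge0$, and then $\hat u_j\le1$.

Consider a state with $a_F=0$ and $a_i\le e$ for $i\in I$. In terms of $\lambda_j=S_j/u_j$, equations (12) become

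$$
\lambda_j=a_js_j+\sum_{k:\,\pi(k)=j}\frac{\lambda_k+\zeta_k|\lambda_k|^2}{|1+\zeta_k\overline{\lambda_k}|^2},\qquad
\frac{u_{\pi(j)}}{u_j}=|1+\zeta_j\overline{\lambda_j}|^2 .
$$

If $\lambda_k\ge0$, the denominator is at least $1$. Since $\hat u_k\le1$, induction from the leaves gives $0\le\lambda_j\le\hat S_j$. Consequently,

$$
\frac{u_{\pi(j)}}{u_j}\le1+2\operatorname{Re}\big(\zeta_j\overline{\hat S_j}\big)+\frac{|\zeta_j\hat S_j|^2}{\hat u_j}=1+\hat u_{\pi(j)}-\hat u_j\le e^{\hat u_{\pi(j)}-\hat u_j}.
$$

Multiplying along the path from the source yields $u_j\ge e^{\hat u_j-1}>1/e$.

By (8), all $u_j>1/e$ in both relay modes, as long as $a_i\le e$ for all $i\in I$. Then $\dot a_i<0$ whenever $a_i=e$, so this condition persists for all time.

For sharpness, the radial variant of Section 5.1 is an AC feeder with resistive lines and real demands. The proof of Theorem 3 applies to it with $F=\emptyset$ and $\eta=\rho>1/e$. $\square$

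## 7 Numerical Results

The table lists the largest achievable $\rho$, computed from (1) and (4).

| $\eta$ | 0.30 | 0.50 | 0.70 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| $K=1$ | 0.950 | 0.847 | 0.661 | 0.330 | 0.056 |
| $K=2$ | 0.655 | 0.597 | 0.484 | 0.259 | 0.048 |
| $K=\infty$ | 0.368 | 0.368 | 0.361 | 0.230 | 0.046 |

At light initial loading, one event costs little and the loss comes from repeated events. Near the collapse point, the first event causes almost all of the loss. If one loading limit $\eta=\rho$ is imposed on all configurations, its largest safe value is about $0.682$, $0.567$ and $0.508$ for $K=1,2,3$, and it decreases to $1/e$.

The mechanism already appears with three loads. Let

$$
y_{01}=200,\quad y_{12}=20,\quad y_{23}=3,\quad y_{03}=1,\qquad p=(39.44,\ 2.2743,\ 0.24),
$$

and let only load $3$ be inflexible. The vector $v=(0.68,0.38,0.375)$ solves the power flow equations. With $g=p/v^2$, the matrix $L-\operatorname{diag}(g)$ has pivots of about $134.7$, $4.28$ and $0.19$, so it is positive definite. The difference $d=v^*-v\ge0$ satisfies $Ld\le gd$, and hence $v=v^*$. Every controller that serves this demand therefore has $\liminf g_3\ge0.24/0.375^2>1.7$.

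Now let line $2$–$3$ fail. At the equilibrium it carries only $2.3\%$ of the current of load $3$. The entire demand remains feasible, because the voltages $(0.68,0.38,0.6)$ deliver $(39.44,2.28,0.24)\ge p$. Load $3$ now obeys

$$
\tau_3\dot g_3=0.24-\frac{g_3}{(1+g_3)^2},
$$

whose equilibria are $2/3$ and $3/2$. Since $g_3>3/2$, its voltage collapses whatever the flexible loads do.

## 8 Conclusions

Flexible loads cannot remove the trade-off between efficiency and reliability in general DC networks. We have determined this trade-off exactly, in the worst case over networks and for every number of events. An undervoltage relay attains it, and more information does not improve it. The same analysis gives the exact constants at which static security criteria guarantee that no collapse occurs.

The extremal networks have widely separated conductances, and a particular network may tolerate much more than the universal bound. The model neglects line dynamics, shunt compensation and relay delay. For radial AC feeders we have proved a voltage bound and the sharpness of $1/e$, but not convergence to equilibrium. The exact trade-off remains open for a fixed number of single-line outages, for controllers without communication, and for general AC networks.

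## Appendix A Proofs of Lemmas

**Lemma 1.** *Proof:* a) Let $Z=(L+\operatorname{diag}(g))^{-1}$. This is the inverse of a nonsingular M-matrix. It is nonnegative, and it is positive on each connected component of the graph with the source removed. The vector $L\mathbf 1=(y_{i0})_i$ is nonnegative and is nonzero on each component. Hence

$$
v=ZL\mathbf 1>0,\qquad \mathbf 1-v=Zg\ge0,\qquad \partial v_i/\partial g_j=-Z_{ij}v_j\le0 .
$$

The inequality $\Delta z\ge gz$ reads $L\mathbf 1\ge Z^{-1}z$, which gives $v\ge z$.

b) By a), the Jacobian of $\Sigma(q)$ has nonnegative off-diagonal entries on the invariant orthant. The flow of such a system preserves order, and a solution with nonnegative (nonpositive) initial velocity is nondecreasing (nonincreasing) [15, Ch. 3]. The velocity at a ceiling is nonpositive. The solution from $\bar a$ therefore decreases to an equilibrium and bounds every solution that starts below it.

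c) Power flow solutions $w$ correspond to equilibria $a=1/w^2$. The solution from $0$ is nondecreasing and lies below every equilibrium, so it converges to the least one, which has the highest voltages. If $q'\le q$, then $a^*(q)$ is a ceiling for $q'$ by a). By b), $\Sigma(q')$ has an equilibrium below $a^*(q)$. $\square$

**Lemma 2.** *Proof:* a) Fix $\beta$ with $\max\{c_0/\eta,\,c/\rho\}<\beta<1$. In the limit network, prescribe $u_j=1-\beta l/m$ whenever $j$ is released and is the $l$th bus of its feeder. By (10), this determines $a_j>0$, and

$$
a_ju_j=\frac{v_j(v_{\pi(j)}-v_j)}{\gamma_k}=\frac{\beta}{2m\gamma_k}\cdot\frac{2v_j}{v_j+v_{\pi(j)}} .
$$

The last factor tends to $1$ uniformly as $m\to\infty$, since $u_j\ge1-\beta$. For large $m$, we thus have $a_ju_j>1/\eta$ on feeder $0$ and $a_ju_j>1/\rho$ at the other released buses.

The limit voltages are positive and do not depend on the states of tied buses. We can therefore choose those states so that $a_ju_j>\max\{1/\eta,1/\rho\}$ there.

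These finitely many strict inequalities persist for small $\varepsilon$. The consumed powers $P_j=p_ja_ju_j$ form a feasible demand. It dominates $p/\eta$ in $\mathcal C_m$, and it dominates $p^I/\rho$ in every $\mathcal C_r$. This includes the case $F=\emptyset$, $\eta\le\rho$. The claim follows from Lemma 1c.

b) By (9), inequality (11) holds in the actual network up to an error $O(\varepsilon)$, uniformly in $a$. Summing over feeder $0$ and using $a_ju_j\to1$ gives

$$
\limsup_{t\to\infty}u_m\le1-c_0+O(\varepsilon).
$$

The second line of (9) gives $v_j\le v_m+O(\varepsilon)$ for every $j>m$. Since $a_ju_j\to1$ at these buses as well,

$$
\liminf_{t\to\infty}a_j\ge\frac1{1-c_0+O(\varepsilon)}>\frac1{\alpha_0}
$$

for small $\varepsilon$.

c) For small $\varepsilon$, the first line of (9) gives $\gamma a_jv_j\le2$. Hence

$$
\tau_j\dot a_j\ge1-\frac4{\gamma^2a_j}.
$$

Once $a_j>4/\gamma^2$, it increases without bound, and $v_j\le2/(\gamma a_j)\to0$. $\square$
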